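# No-Harm Adjustment Without Covariates for Double Randomization in Two-Sided Marketplaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression adjustment improves the precision of multiple randomization designs (MRDs) by using pre-treatment covariates. We ask whether the outcome matrix can play this role itself, and show that it can. We construct an explicit estimator that uses no covariates and no outcome model. Uniformly over a broad class of finite populations, it is asymptotically no worse than the unadjusted estimator, and it gains a constant factor when a latent buyer–seller factor carries a fixed share of the variance. The unadjusted estimator of a single scalar effect is therefore inadmissible to first order. For the direct effect, mean squared error falls by 32% under constant effects with one multiplicative factor, and by up to 66% with many. The same correction can be applied after optimal linear regression adjustment. For markets with many Gaussian factors, we characterize the smallest risk ratio that any no-harm estimator can attain, and show that it lies between 0.014 and 0.185.

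## 1 Introduction

An adjustment is *no-harm* if it never increases the asymptotic error of an experiment. Sudijono, Lei, Masoero, Vijaykumar, Imbens and McQueen [SLM+26] construct no-harm adjustments for MRDs and prove that they are optimal within a linear class. Without covariates, these adjustments reduce to a contrast of block means.

An MRD, however, observes each buyer with many sellers, so the outcomes reveal latent attributes of both sides. These attributes are measured after treatment and have unknown population means, so they are not valid covariates. We show that they can nevertheless be used at no first-order cost.

### 1.1 Background

A market has $M$ buyers and $N$ sellers. The experimenter draws disjoint uniformly random sets $\mathcal I_1,\mathcal I_0$ of treated and control buyers, of sizes $I_1,I_0$. Seller sets $\mathcal J_1,\mathcal J_0$, of sizes $J_1,J_0$, are drawn independently in the same way. Put $I=I_0+I_1$ and $J=J_0+J_1$. *Full enrollment*, meaning $I=M$ and $J=N$, is the simple MRD of [BBI+21, SLM+26]. We also allow the experiment to enroll only part of the market.

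Under local interference, each pair has four fixed potential outcomes $y_{ij}(\gamma)$, where $\gamma=(w,w')\in\{0,1\}^2$. We observe $y_{ij}(w,w')$ on the block $\mathcal I_w\times\mathcal J_{w'}$.

**Estimands.** Let $\bar y_\gamma$ be the market average of $y_{ij}(\gamma)$ and $\hat y_\gamma$ the observed block average. The estimand and its unadjusted estimator are
$$\tau=\sum_\gamma c_\gamma\bar y_\gamma,\qquad \hat\tau=\sum_\gamma c_\gamma\hat y_\gamma .$$
The *direct effect* has $c_{ww'}=(-1)^{w+w'}$. Other choices of $c$ give the total and spillover effects.

### 1.2 Motivation: the direct effect

Suppose each outcome is a buyer attribute times a seller attribute, and treatment may shift either one. Then $\hat\tau$ is a product of two differences in means. After scaling, it behaves like $xz$, where $x\sim\mathsf N(\mu,1)$ and $z\sim\mathsf N(\nu,1)$ are independent, and the target is $\mu\nu$.

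Adjusting for the attributes as if they were pre-treatment covariates returns the estimate zero. Its squared bias $\mu^2\nu^2$ can far exceed the unadjusted variance $1+\mu^2+\nu^2$. Instead, write
$$xz=Q_+-Q_-,\qquad Q_\pm=\tfrac14\{(x\pm z)^2-2\}.$$
The statistics $Q_\pm$ are independent, and they are unbiased for the nonnegative numbers $(\mu\pm\nu)^2/4$. Taking positive parts improves each of them. Both resulting biases are upward, so they offset in the difference. Hence $\max(Q_+,0)-\max(Q_-,0)$ has smaller risk than $xz$ at every $(\mu,\nu)$.

We carry this argument over to outcome matrices that need not have low rank or a spectral gap.

### 1.3 Contributions

1. *No-harm adjustment without covariates.* An explicit estimator dominates $\hat\tau$ to first order (Theorem 1). Under full enrollment, the result covers the direct effect with no model for baseline outcomes. When a small fraction of the market is enrolled, it covers every contrast with unrestricted effect heterogeneity.
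2. *Gains beyond linear adjustment.* The correction can be applied to regression residuals (Corollary 1).
3. *The best possible gain.* For markets with many Gaussian factors, we prove matching upper and lower bounds over all no-harm estimators (Theorem 2).
4. *An impossibility result.* Under full enrollment, our restriction on effect heterogeneity cannot simply be dropped (Proposition 2).

### 1.4 Related Work

**Multiple randomization designs.** MRDs originate in [BBI+21, JLLW22]. The closest work is [SLM+26], which extends the no-harm principle of [Lin13] to MRDs and highlights the regime where the direct effect has variance of order $1/(IJ)$. Our gains occur in that regime. Tian, Liu, Shi and Ding [TLSD26] obtain no-harm adjustments from an ANOVA decomposition of the covariates. Both papers need covariates to improve on $\hat\tau$.

**Two-way clustering.** Menzel [Men21] shows that latent interactions produce products of normals in the limit law of an array mean. Hounyo and Lin [HL26] estimate these interactions spectrally, following [Man71], in order to conduct inference. The array mean is the efficiency benchmark in [HLSW26]. We instead use the interactions to improve the point estimate. The untruncated statistic $\hat Q_+-\hat Q_-$ below has the form of the bi-cross-validation predictor [OP09].

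**Restricted parameters.** In regular scalar problems, a first-order gain at one point forces a loss nearby [Háj72]. Parameter constraints change this. Positive-part estimation of a noncentrality parameter is classical [SA82]. The offsetting of biases in a difference of two nonnegative means appears in [Kub12, KS11], building on [Kat61]. Trading risk at a point against maximum risk follows [Bic83]. We use these ideas. What is new, to our knowledge, is that an MRD with an unrestricted estimand contains such constraints, that they can be exploited uniformly without a model, and the sharp limit on the gain.

### 1.5 Further Setup & Notation

Limits are taken along a sequence of designs with $n=\min(I_0,I_1,J_0,J_1)\to\infty$. We write $|\cdot|$ for the Euclidean norm. The two-way ANOVA decomposition of the market is
$$y_{ij}(\gamma)=\bar y_\gamma+a_i(\gamma)+b_j(\gamma)+h_{ij}(\gamma).$$
For indices $p=(i,w)$ and $q=(j,w')$, define
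$$A_p=\frac{\sum_{w'}c_{ww'}a_i(w,w')}{\sqrt{MI_w}},\qquad B_q=\frac{\sum_{w}c_{ww'}b_j(w,w')}{\sqrt{NJ_{w'}}},\qquad K_{pq}=\frac{c_{ww'}h_{ij}(w,w')}{\sqrt{MNI_wJ_{w'}}}.$$
Let $\pi_p=I_w/M$, $W_p=1\{i\in\mathcal I_w\}$ and $\xi_p=(W_p-\pi_p)/\sqrt{\pi_p}$. Define $\pi'_q$ and $\eta_q$ likewise for sellers. Then
$$\hat\tau-\tau=A^\top\xi+B^\top\eta+\xi^\top K\eta,\tag{1}$$
and the three terms are uncorrelated.

Call $f\in\mathbb R^{2M}$ *centered* if $\sum_if_{(i,w)}=0$ for both $w$. The covariance formula for sampling without replacement gives $\operatorname{Cov}(\xi)\preceq2\,\mathrm{Id}$ and, for centered $f$,
$$\operatorname{Var}(f^\top\xi)=\tfrac M{M-1}\big(|f|^2-|\Pi_Bf|^2\big),\qquad (\Pi_Bf)_i=\sum_w\sqrt{I_w/M}\,f_{(i,w)}.\tag{2}$$
Define $\Pi_S$ analogously. Dropping the subtracted terms, as in Neyman's variance bound, gives the *scale*
$$V=|A|^2+|B|^2+\omega^2,\qquad\omega=\|K\|_F .$$
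Thus $\operatorname{Var}(\hat\tau)\le(1+o(1))V$. Asymptotic equality holds if $I/M,J/N\to0$. It also holds for the direct effect under constant treatment effects.

## 2 The Self-Adjusted Estimator

Let $\hat a_i(\gamma),\hat b_j(\gamma),\hat h_{ij}$ be the ANOVA components computed within each observed block. For $i\in\mathcal I_w$ and $j\in\mathcal J_{w'}$, set
$$\hat A_i=\frac{\sum_{w'}c_{ww'}\hat a_i(w,w')}{I_w},\qquad \hat B_j=\frac{\sum_wc_{ww'}\hat b_j(w,w')}{J_{w'}},\qquad\hat K_{ij}=\frac{c_{ww'}\hat h_{ij}}{I_wJ_{w'}}.$$
Let $\hat\omega=\|\hat K\|_F$, and take a singular value decomposition $\hat K=\sum_k\hat s_k\hat u_k\hat v_k^\top$ with $\hat s_1\ge\hat s_2\ge\dots>0$.

Fix $t\in(0,1]$. The weight $\chi(s)=\min\{1,\max(2s/t-1,0)\}$ discards weak components. Define
$$\hat Q_\pm=\frac14\sum_k\hat\lambda_k\left\{\Big(\frac{\hat v_k^\top\hat B\pm\hat u_k^\top\hat A}{\hat s_k}\Big)^2-2\right\},\qquad\hat\lambda_k=\chi(\hat s_k/\hat\omega)\,\hat s_k .\tag{3}$$
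The *self-adjusted estimator* is
$$\tilde\tau=\hat\tau+\hat D_+-\hat D_-,\qquad\hat D_\pm=\max(-\hat Q_\pm,0).\tag{4}$$
Since $\chi(s)\le s/t$, we have $\hat D_\pm\le\hat\omega/(2t)$. All corrections are set to zero when $\hat\omega=0$.

To analyze (4), we attach a Gaussian problem to each market. Write $K=\sum_ks_ku_kv_k^\top$ with $s_1\ge s_2\ge\dots>0$, and put $\lambda_k=\chi(s_k/\omega)s_k$. Take independent variables
$$x_k\sim\mathsf N(\mu_k,1),\quad z_k\sim\mathsf N(\nu_k,1),\qquad\mu_k=v_k^\top B/s_k,\quad\nu_k=u_k^\top A/s_k,$$
and define
$$T=\sum_ks_k(x_kz_k-\mu_k\nu_k),\qquad Q_\pm=\frac14\sum_k\lambda_k\{(x_k\pm z_k)^2-2\},\qquad D_\pm=\max(-Q_\pm,0).$$
Note that $\mathbb ET^2=\sum_ks_k^2(1+\mu_k^2+\nu_k^2)\le V$.

**Lemma 1 (Gaussian domination).** For every market,
$$\mathbb E(T+D_+-D_-)^2\le\mathbb ET^2-\mathbb E(D_++D_-)^2 .$$

## 3 Asymptotic Theory

All proofs are in the appendices. Fix any sequence $\rho_n\to0$ with $n\rho_n\to\infty$. For a $2M\times2N$ matrix $Y$, let
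$$L(Y)=\sum_p\frac{|Y_{p\cdot}|^4}{\pi_p}+\sum_q\frac{|Y_{\cdot q}|^4}{\pi'_q}+\sum_{p,q}\frac{Y_{pq}^4}{\pi_p\pi'_q}.$$

**Assumption 1 (No dominant unit).** $L(K)\le\rho_nV^2$.

**Assumption 2 (Identified factor variances).** $\|\Pi_BK\|_{\rm op}^2+\|\Pi_SK^\top\|_{\rm op}^2\le\rho_nV$.

Assumption 1 is a Lyapunov condition. With bars denoting market averages, Cauchy–Schwarz gives
$$L(K)\le\frac5n\sum_\gamma\frac{c_\gamma^4\,\overline{h^4}(\gamma)}{(I_wJ_{w'})^2},\qquad\text{while}\qquad\omega^2=\sum_\gamma\frac{c_\gamma^2\,\overline{h^2}(\gamma)}{I_wJ_{w'}}.\tag{5}$$
So bounded kurtosis of the interactions suffices. Assumption 2 says that Neyman's bound is tight for the leading singular vectors of $K$.

**Example 1 (Direct effect).** The entries of $\Pi_BK$ are proportional to $h_{ij}(1,w')-h_{ij}(0,w')$, and similarly for sellers. The left side of Assumption 2 therefore involves only treatment effects. It is zero whenever $y_{ij}(\gamma)=y^0_{ij}+a'_i(\gamma)+b'_j(\gamma)$, for any baseline matrix $y^0$ and any buyer-specific and seller-specific effects. Pair-specific effects of small operator norm may be added.

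**Example 2 (Sampled markets).** Since $\|\Pi_B\|_{\rm op}^2=I/M$, Assumption 2 holds for every $c$ and all potential outcomes once $I/M+J/N\le\rho_n$. With a single nonzero $c_\gamma$, this covers the ordinary mean of a two-way clustered sample.

**Example 3 (The regime of [SLM+26]).** The small-residual assumption of that paper implies $\|K\|_{\rm op}=o(\sqrt V)$, and its sampling fractions are bounded below. Then $L(K)=O(\|K\|_{\rm op}^2\omega^2)$, so both assumptions hold for a suitable $\rho_n$.

Let $\mathcal M_n$ be the set of markets with $V>0$ that satisfy both assumptions. An estimator $\check\tau$ is **no-harm** if
$$\operatorname{MSE}(\check\tau)\le\operatorname{Var}(\hat\tau)+o(V)\quad\text{uniformly over }\mathcal M_n .$$

**Theorem 1 (No-harm self-adjustment).** Fix $t\in(0,1]$. Uniformly over $\mathcal M_n$,
$$\operatorname{MSE}(\tilde\tau)\le\operatorname{Var}(\hat\tau)-\mathbb E(\hat D_++\hat D_-)^2+o(V).$$
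Moreover, there is $c(t)>0$ such that $\operatorname{MSE}(\tilde\tau)\le\operatorname{Var}(\hat\tau)-c(t)V+o(V)$, uniformly over the markets in $\mathcal M_n$ with $\|K\|_{\rm op}\ge t\sqrt V$.

The choice of $t$ affects the size of the gain, but every fixed $t$ is safe.

The main tool is a Gaussian approximation for a whole family of corrections. Let $\Lambda^2=\sum_k\lambda_k^2$. For a bounded continuous $\psi:\mathbb R^4\to\mathbb R$, set
$$\Psi=\omega\,\psi(Q_+/\omega,\;Q_-/\omega,\;s_1/\omega,\;\Lambda/\omega),$$
and define $\hat\Psi$ by putting hats on all quantities.

**Proposition 1 (Risk transfer).** For fixed $t$ and $\psi$, uniformly over $\mathcal M_n$,
$$\mathbb E\hat\Psi^2=\mathbb E\Psi^2+o(V),\qquad\mathbb E[(\hat\tau-\tau)\hat\Psi]=\mathbb E[T\Psi]+o(V).$$

This does not require $\hat\tau$ to have a limit law, and it places no tail condition on the main effects.

**Corollary 1 (After regression adjustment).** Let $\sum_\gamma c_\gamma=0$, and let $X_{ij}$ be covariates of fixed dimension. Suppose that, for a nonrandom $\beta$:

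- the residual market $y_{ij}(\gamma)-X_{ij}^\top\beta$ lies in $\mathcal M_n$ and has scale $V$;
- each covariate, viewed as a market without treatment effects, has scale $O(V)$;
- $\hat\beta-\beta=o_p(1)$.

Then the estimators (4) computed from $y-X^\top\hat\beta$ and from $y-X^\top\beta$ differ by $o_p(\sqrt V)$.

Take $\beta$ to be the optimal slope of [SLM+26]. If the residual market has $\|K\|_{\rm op}\ge t\sqrt V$, the feasible estimator is asymptotically equivalent to one that strictly beats the oracle linear adjustment.

### 3.1 Limits of No-Harm Adjustment

Consider the direct effect under full enrollment. The *factor market* of rank $r$ has $y_{ij}(\gamma)=F_i^\top G_j$, where $F_i,G_j\sim\mathsf N(0,\mathrm{Id}_r)$ are drawn independently and then held fixed. It belongs to $\mathcal M_n$ with probability tending to one. Below, MSE and variance are conditional on the market.

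For $a=(a_+,a_-)$ and $P\sim\mathsf N(a,\mathrm{Id}_2)$, let $R(\delta,a)=\mathbb E\{\delta(P)-(a_+-a_-)\}^2$. Define
$$\kappa^*=\tfrac12\inf\big\{R(\delta,0):\ R(\delta,a)\le2\text{ for all }a\in[0,\infty)^2\big\}.$$

**Theorem 2 (Optimal no-harm gain).**

(a) Let $\check\tau$ be any no-harm estimator and let $r_n\to\infty$. If $\operatorname{MSE}(\check\tau)/\operatorname{Var}(\hat\tau)\le\kappa+o_p(1)$ on the factor markets of rank $r_n$, then $\kappa\ge\kappa^*$.

(b) There are a no-harm estimator, using no covariates, and a sequence $r_n\to\infty$ for which this ratio is at most $\kappa^*+o_p(1)$.

(c) With $\phi$ and $\Phi$ the standard normal density and distribution function,
$$0.014<\tfrac8{27}e^{-3}\le\kappa^*\le1-\Big(\int\phi^2/\Phi\Big)^2<0.185 .$$

Averaged over the draw of these markets, $\hat\tau$ is a sum of $r_n$ i.i.d. products of normals. The gain therefore persists where $\hat\tau$ is asymptotically normal.

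**Proposition 2 (Assumption 2 cannot be dropped).** Consider the direct effect under full enrollment with $I_0=I_1$ and $J_0=J_1$. Suppose $\check\tau$ satisfies the no-harm inequality uniformly over all markets obeying Assumption 1. Then $\check\tau-\hat\tau=o_p(\operatorname{Var}(\hat\tau)^{1/2})$ on factor markets of any rank.

## 4 Exact Risk Values

Consider the direct effect with constant treatment effects, under Assumption 1. Then $A=B=0$, whatever the baseline buyer and seller effects.

Suppose $r$ equally strong factors carry a share $\alpha$ of the interaction. That is, $s_k^2/\omega^2\to\alpha/r$ for $k\le r$ and $s_{r+1}/\omega\to0$. Take $t\le\sqrt{\alpha/r}$. In the limit, $Q_+$ and $Q_-$ are independent copies of $s_1(\chi^2_r-r)/2$, so Proposition 1 gives
$$\frac{\operatorname{MSE}(\tilde\tau)}{\operatorname{Var}(\hat\tau)}\to1-\alpha(1-\kappa_r),\qquad\kappa_r=\frac{\operatorname{Var}\{\max(\chi_r^2-r,0)\}}{2r}.$$

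| $r$ | 1 | 2 | 4 | 10 | $\to\infty$ |
|---|---|---|---|---|---|
| $\kappa_r$ | 0.684 | 0.600 | 0.530 | 0.462 | $\frac12-\frac1{2\pi}\approx0.341$ |

A baseline that is a buyer attribute times a seller attribute has $r=\alpha=1$. The attributes need not be Gaussian or centered.

## 5 Discussion

In an MRD, the outcomes can support their own no-harm adjustment. The gain requires latent interactions to contribute to the leading-order variance. The correction (4) is negligible when $\omega^2=o(V)$, and also when the interaction is unstructured noise. Under full enrollment, total and spillover effects generally violate Assumption 2 when latent factors matter, so our gains for them concern sampled markets.

### 5.1 Directions for Future Research

**Finite samples and inference.** Our results concern asymptotic mean squared error. We give no rates, simulations or confidence intervals centered at $\tilde\tau$, which is biased in general.

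**The optimal rule.** We do not have a closed form for $\kappa^*$. The estimator in Theorem 2(b) comes from an existence argument in which $r_n$ may grow very slowly. The fastest growth of the rank that permits the optimal gain is open.

## Appendix A. Auxiliary Results

For $f\in\mathbb R^{2M}$, let $S_Bf\in\mathbb R^I$ list the values $f_p/\sqrt{\pi_p}$ over the indices with $W_p=1$. Let $C_Bf$ be $S_Bf$ with its mean removed within each arm. Define $S_S,C_S$ for sellers. Substituting the ANOVA decomposition gives
$$\hat K=C_BKC_S^\top,\qquad\hat A=C_B(A+K\eta),\qquad\hat B=C_S(B+K^\top\xi).\tag{6}$$
The vectors $A,B$, the rows and columns of $K$, and hence all $u_k,v_k$, are centered. Also $\mathbb E|C_Bf|^2\le\mathbb E|S_Bf|^2=|f|^2$. Therefore
$$\mathbb E\hat\omega^2\le\omega^2,\qquad\mathbb E\big(|\hat A|^2+|\hat B|^2\big)=O(V).\tag{7}$$
From $\operatorname{Cov}(\xi)\preceq2\,\mathrm{Id}$ we get, for any numbers $d_p$,
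$$\operatorname{Var}\Big(\sum_pW_pd_p/\pi_p\Big)\le2\sum_pd_p^2/\pi_p .\tag{8}$$
Write $\ell(f)=\sum_pf_p^4/\pi_p$. Every statement about buyers has a seller analogue.

**Lemma 2 (Sampling).** For centered $f,g$ and any matrix $Y$:

(a) $\mathbb E|\langle C_Bf,C_Bg\rangle-\langle f,g\rangle|\le\{4\ell(f)^{1/4}+2|f|/n\}\,|g|$.

(b) $\mathbb E\|C_BYC_S^\top\|_{\rm op}^4\le\|Y\|_{\rm op}^2\|Y\|_F^2+4L(Y)$.

(c) $\mathbb E|\hat\omega^2-\omega^2|\le2L(K)^{1/2}+4\omega^2/n$.

*Proof.* (a) Put $\varepsilon=\ell(f)^{1/4}$. Split $\langle S_Bf,S_Bg\rangle=\sum_pW_pf_pg_p/\pi_p$ according to whether $f_p^2/\pi_p\le\varepsilon^2$. By (8), the part where this holds has standard deviation at most $\sqrt2\varepsilon|g|$. On the other coordinates, $\sum f_p^2\le\ell(f)/\varepsilon^2=\varepsilon^2$, so that part has mean absolute deviation at most $2\varepsilon|g|$. Finally, with subscripts denoting restriction to an arm,
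$$\langle S_Bf,S_Bg\rangle-\langle C_Bf,C_Bg\rangle=\sum_w(f_w^\top\xi_w)(g_w^\top\xi_w)/I_w ,\tag{9}$$
which has $L^1$ norm at most $2|f||g|/n$.

(b) Centering is a contraction, so it suffices to bound $\mathbb E\|S_BYS_S^\top\|_4^4$, where $\|Y\|_4^4=\|Y^\top Y\|_F^2\ge\|Y\|_{\rm op}^4$. Applying (8) to each entry of $Y^\top S_B^\top S_BY$ gives
$$\mathbb E\|S_BY\|_4^4\le\|Y\|_4^4+2\sum_p|Y_{p\cdot}|^4/\pi_p .$$
Conditionally on the buyer assignment, the seller version bounds the expectation of $\|S_BYS_S^\top\|_4^4$ by $\|S_BY\|_4^4+2\sum_q|S_BY_{\cdot q}|^4/\pi_q'$. By (8), $\mathbb E|S_BY_{\cdot q}|^4\le|Y_{\cdot q}|^4+2\sum_pY_{pq}^4/\pi_p$. Combine these bounds with $\|Y\|_4^4\le\|Y\|_{\rm op}^2\|Y\|_F^2$.

(c) The variable $\|S_BKS_S^\top\|_F^2$ has mean $\omega^2$. Expanding it into terms linear in $\xi$, linear in $\eta$, and bilinear shows that its variance is at most $4L(K)$. Centering can only decrease it. By (9), applied on each side, $\mathbb E\hat\omega^2\ge(1-2/n)^2\omega^2$, so the expected decrease is at most $4\omega^2/n$. ∎

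**Lemma 3 (Normality and decorrelation).** Let $f=f_n$ be centered, with $|f|=O(1)$, $\ell(f)\to0$ and $|\Pi_Bf|\to0$. Then $\mathbb Ee^{\mathrm if^\top\xi}-e^{-|f|^2/2}\to0$. Moreover,
$$\mathbb E\big[g^\top\xi\;e^{\mathrm if^\top\xi}\big]\to0$$
uniformly over centered $g\perp f$ with $|g|\le1$.

*Proof.* We use Hájek's coupling [Háj60]. Give the buyers i.i.d. uniform labels on $[0,1]$. Let $\mathcal I_1$ hold the $I_1$ smallest labels and $\mathcal I_0$ the $I_0$ largest. Define $\xi'$ like $\xi$, but from the sets of buyers with labels below $I_1/M$ and above $1-I_0/M$.

In each arm the two sets are nested. Given its size, their difference is a uniformly random subset, and its expected size is at most $\sqrt{I_w}$. Hence $\mathbb E\{g^\top(\xi-\xi')\}^2\le2|g|^2/\sqrt n$ for every centered $g$, and we may replace $\xi$ by $\xi'$.

Write $f^\top\xi'=\sum_iX_i$ and $g^\top\xi'=\sum_iY_i$, where the pairs $(X_i,Y_i)$ are independent with mean zero. Then
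$$\sum_i\mathbb EX_i^2=|f|^2-|\Pi_Bf|^2,\qquad\sum_i\mathbb EX_i^4\le8\ell(f),\qquad\sum_i\mathbb EY_i^2\le1,$$
and $\sum_i\mathbb EX_iY_i=-\langle\Pi_Bf,\Pi_Bg\rangle\to0$. Lyapunov's theorem gives the first claim.

For the second, let $\varphi=\mathbb Ee^{\mathrm i\sum_iX_i}$, and let $\varphi_i$ be the same expectation with $X_i$ omitted. The quantity of interest is $\sum_i\varphi_i\,\mathbb E[Y_ie^{\mathrm iX_i}]$. Taylor's formula and Cauchy–Schwarz give
$$\sum_i\big|\mathbb E[Y_ie^{\mathrm iX_i}]-\mathrm i\,\mathbb EX_iY_i\big|\le\sum_i\mathbb E|Y_i|X_i^2\le\{8\ell(f)\}^{1/2}.$$
Also $|\varphi_i-\varphi|\le\mathbb E|X_i|\le\{8\ell(f)\}^{1/4}$ and $\sum_i|\mathbb EX_iY_i|\le|f|$. So the quantity equals $\mathrm i\varphi\sum_i\mathbb EX_iY_i+o(1)=o(1)$. ∎

**Lemma 4 (Continuity).** Regard $\hat Q_\pm,\hat s_1,\hat\Lambda$ as functions of four free arguments $(\hat A,\hat B,\hat K,\hat\omega)$. Fix $C$, and restrict to $|\hat A|,|\hat B|,\|\hat K\|_F\le C$ and $C^{-1}\le\hat\omega\le C$. These functions are uniformly continuous when changes in $\hat K$ are measured in operator norm. The modulus does not depend on the dimensions.

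*Proof.* Let $\mathcal K=\begin{pmatrix}0&\hat K\\\hat K^\top&0\end{pmatrix}$, and let $b$ stack $\hat A$ and $\hat B$. Put $H(s)=\chi(s/\hat\omega)/s$ for $s>0$ and $H(s)=0$ otherwise. The vectors $(\hat u_k,\pm\hat v_k)/\sqrt2$ are eigenvectors of $\mathcal K$ with eigenvalues $\pm\hat s_k$, so
$$\hat Q_\pm=\tfrac12b^\top H(\pm\mathcal K)\,b-\tfrac12\sum_k\hat\lambda_k .$$
In particular, (3) does not depend on the choice of singular vectors.

The function $H$ is jointly continuous in $(s,\hat\omega)$. Uniform polynomial approximation on $[-C,C]\times[C^{-1},C]$ therefore handles the first term. For $\sum_k\hat\lambda_k$, $\hat s_1$ and $\hat\Lambda$, note that each singular value is 1-Lipschitz in operator norm and that at most $4C^4/t^2$ of the $\hat\lambda_k$ are nonzero. ∎

## Appendix B. Proofs of the No-Harm Results

### B.1 Proof of Lemma 1

The variables $x_{k\pm}=(x_k\pm z_k)/\sqrt2$ are independent normals with unit variance and means $\theta_{k\pm}=(\mu_k\pm\nu_k)/\sqrt2$. We have $T=T_+-T_-$, where
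$$T_\pm=\tfrac12\sum_ks_k(x_{k\pm}^2-\mathbb Ex_{k\pm}^2),\qquad Q_\pm=\tfrac12\sum_k\lambda_k(x_{k\pm}^2-1).$$
Since $0\le\lambda_k\le s_k$, the difference $T_\pm-Q_\pm$ is nondecreasing in each $x_{k\pm}^2$, while $D_\pm$ is nonincreasing. Oppositely monotone functions of independent variables have nonpositive covariance [EPW67]. Using $\mathbb EQ_\pm\ge0$,
$$\mathbb E[T_\pm D_\pm]\le\operatorname{Cov}(Q_\pm,D_\pm)=-\mathbb ED_\pm^2-\mathbb EQ_\pm\,\mathbb ED_\pm\le-\mathbb ED_\pm^2 .$$
By independence, $\mathbb E[T_\pm D_\mp]=0$. Hence
$$2\mathbb E[T(D_+-D_-)]+\mathbb E(D_+-D_-)^2\le-2\mathbb ED_+^2-2\mathbb ED_-^2+\mathbb E(D_+-D_-)^2=-\mathbb E(D_++D_-)^2.\qquad∎$$

### B.2 Proof of Proposition 1

Rescale the outcomes so that $V=1$. It suffices to show that every sequence of markets in $\mathcal M_n$ has a subsequence along which the claims hold.

Pad the singular values with zeros, and pass to a subsequence on which $\omega\to\omega^\infty$ and $s_k\to s_k^\infty$ for each $k$. If $\omega^\infty=0$, then $\hat\Psi$ and $\Psi$ tend to zero in $L^2$ by (7), and we are done. Assume $\omega^\infty>0$. Lemma 2(c) gives $\hat\omega\to\omega^\infty$ in $L^2$.

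Whenever $s_k^\infty>0$, the numbers $\mu_k,\nu_k$ are bounded, so we may assume that they converge. For such $k$, the identity $u_k=Kv_k/s_k$ and the two assumptions give
$$\ell(u_k)\le L(K)/s_k^4\to0,\qquad|\Pi_Bu_k|\le\|\Pi_BK\|_{\rm op}/s_k\to0,\tag{10}$$
and likewise for $v_k$.

Let $r$ be the number of indices with $s_k^\infty\ge t\omega^\infty/2$. This number is finite, and eventually $\lambda_k=0$ for all $k>r$. Put $\zeta=(u_k^\top\xi,\,v_k^\top\eta)_{k\le r}$. By (10), Lemma 3 and the independence of the two sides, $\zeta\Rightarrow Z\sim\mathsf N(0,\mathrm{Id}_{2r})$.

*Step 1: the correction is asymptotically a function of $\zeta$.* Fix $0<\varepsilon<t\omega^\infty/2$. Let $m\ge r$ be the number of indices with $s_k^\infty\ge\varepsilon$, and put $K'=K-\sum_{k\le m}s_ku_kv_k^\top$. Eventually $\|K'\|_{\rm op}\le\varepsilon$.

The rows and columns of $K'$ are orthogonal projections of those of $K$, so the first two terms of $L(K')$ tend to zero. The fourth root of the third term is a norm of $K'$, so it is at most
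$$L(K)^{1/4}+\sum_{k\le m}s_k\{\ell(u_k)\ell(v_k)\}^{1/4}\to0 .$$
Lemma 2(b) now gives $\limsup\mathbb E\|C_BK'C_S^\top\|_{\rm op}^4\le\varepsilon^2$.

By Lemma 2(a), the Gram matrices of $(C_Bu_k)_{k\le m}$ and $(C_Sv_k)_{k\le m}$ tend to the identity in probability. Gram–Schmidt then yields orthonormal families $\tilde u_k,\tilde v_k$ within $o_p(1)$ of these vectors. With $\tilde K=\sum_{k\le m}s_k\tilde u_k\tilde v_k^\top$, equation (6) gives
$$\|\hat K-\tilde K\|_{\rm op}\le\|C_BK'C_S^\top\|_{\rm op}+o_p(1).$$

Next apply Lemma 2(a) conditionally on $\eta$, with $g=A+K\eta$. Together with (7), it shows that
$$\tilde u_k^\top\hat A=u_k^\top(A+K\eta)+o_p(1)=s_k(\nu_k+v_k^\top\eta)+o_p(1).$$
Symmetrically, $\tilde v_k^\top\hat B=s_k(\mu_k+u_k^\top\xi)+o_p(1)$.

Let $Q^\circ_\pm$ denote $Q_\pm$ evaluated at $x_k^\circ=\mu_k+u_k^\top\xi$ and $z^\circ_k=\nu_k+v_k^\top\eta$. We have shown that formula (3), applied to $(\hat A,\hat B,\tilde K,\omega)$, equals $Q_\pm^\circ+o_p(1)$. The quantities $Q^\circ_\pm$ do not depend on $\varepsilon$. Applying Lemma 4 and (7), and letting $\varepsilon\downarrow0$, we obtain
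$$(\hat Q_+,\hat Q_-,\hat s_1,\hat\Lambda)=(Q_+^\circ,Q_-^\circ,s_1,\Lambda)+o_p(1).$$
Thus $\hat\Psi-d(\zeta)\to0$ in probability, where $d$ is the bounded continuous function obtained by inserting the limiting parameters into the definition of $\Psi$. Since $|\hat\Psi|\le\|\psi\|_\infty\hat\omega$, the convergence also holds in $L^2$.

In the Gaussian problem, take $Z=(x_k-\mu_k,z_k-\nu_k)_{k\le r}$. Then $\Psi\to d(Z)$ in $L^2$ by dominated convergence. This proves the first claim.

*Step 2: the leading part of the error.* By (1), $\hat\tau-\tau=T^\circ+e$, where
$$T^\circ=\sum_{k\le r}s_k(x_k^\circ z_k^\circ-\mu_k\nu_k),\qquad e=(A'+K''\eta)^\top\xi+B'^\top\eta .$$
Here $K''=K-\sum_{k\le r}s_ku_kv_k^\top$, and $A',B'$ are the components of $A,B$ orthogonal to $(u_k)_{k\le r}$ and $(v_k)_{k\le r}$. Both $T^\circ$ and $e$ are bounded in $L^2$.

The terms of $T$ with $k>r$ have mean zero and are independent of $\Psi$. Weak convergence and uniform integrability therefore give $\mathbb E[T^\circ d(\zeta)]-\mathbb E[T\Psi]\to0$.

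*Step 3: the remainder.* Let $f$ and $f'$ be linear combinations, with fixed coefficients, of $(u_k)_{k\le r}$ and $(v_k)_{k\le r}$. Then $A'+K''\eta\perp f$ and $B'\perp f'$. Apply Lemma 3 to the first term of $e$ conditionally on $\eta$, and to the second conditionally on $\xi$. This gives
$$\mathbb E\big[e\exp(\mathrm if^\top\xi+\mathrm if'^\top\eta)\big]\to0 .$$
Hence $\mathbb E[e\,d_0(\zeta)]\to0$ for every trigonometric polynomial $d_0$. By Cauchy–Schwarz and weak convergence,
$$\limsup|\mathbb E[e\,d(\zeta)]|\le\sup_n\|e\|_2\,\|d(Z)-d_0(Z)\|_2 .$$
Trigonometric polynomials with arbitrary frequencies are dense in Gaussian $L^2$, so $\mathbb E[e\,d(\zeta)]\to0$. This proves the second claim. ∎

### B.3 Proof of Theorem 1

Since $\hat D_\pm\le\hat\omega/(2t)$ and $D_\pm\le\omega/(2t)$, both $\hat D_+-\hat D_-$ and $\hat D_++\hat D_-$ have the form $\hat\Psi$ for a bounded continuous $\psi$. Proposition 1 and Lemma 1 give
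$$\operatorname{MSE}(\tilde\tau)-\operatorname{Var}(\hat\tau)\le-\mathbb E(D_++D_-)^2+o(V)=-\mathbb E(\hat D_++\hat D_-)^2+o(V).$$

For the strict gain, let $V=1$ and $s_1\ge t$. Then $t\le\omega\le1$ and $\lambda_1=s_1$. At most $4/t^2$ indices have $\lambda_k>0$. Each of them has $s_k\ge t^2/2$, and so $|\theta_{k+}|\le2/t^2$. With probability bounded below in terms of $t$ alone, all of them satisfy $x_{k+}^2\le1/2$. On that event $D_+\ge t/4$. ∎

### B.4 Proof of Corollary 1

The statistics $\hat\tau,\hat A,\hat B,\hat K$ are linear in the outcomes. For a covariate the estimand is zero, because $\sum_\gamma c_\gamma=0$. By (2) and (7), replacing $\beta$ by $\hat\beta$ therefore changes each statistic by $o_p(\sqrt V)$ in Euclidean or Frobenius norm.

Normalize $V=1$. On the event $\hat\omega\le\varepsilon$, both corrections are at most $(\varepsilon+o_p(1))/(2t)$ in absolute value. On its complement, they differ by $o_p(1)$, by Lemma 4 and (7). Let $\varepsilon\downarrow0$. ∎

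## Appendix C. Proofs for Section 3.1

Put $\sigma_B^2=1/I_1+1/I_0$, $\sigma_S^2=1/J_1+1/J_0$ and $\omega_0^2=r\sigma_B^2\sigma_S^2$. In the factor market, $h_{ij}=(F_i-\bar F)^\top(G_j-\bar G)$ for every $\gamma$. Also $A=B=0$, and the left side of Assumption 2 is zero.

By rotation invariance, $\omega^2/\omega_0^2$ has the law of $(rIJ)^{-1}\sum_{i<I,\,j<J}(F_i^\top G_j)^2$. The terms $(F_i^\top G_j)^2/r$ have mean one and bounded variance, and two of them are independent unless they share an index. Hence, for any sequence of ranks,
$$\omega^2/\omega_0^2\to_p1,\qquad\operatorname{Var}(\hat\tau)/\omega_0^2\to_p1 .$$
Since $\mathbb Eh_{ij}^4\le9r^2$, inequality (5) gives $\mathbb EL(K)=O(\omega_0^4/n)$. As $n\rho_n\to\infty$, we have $L(K)\le\rho_n\omega^4$ with probability tending to one.

### C.1 Proof of Theorem 2(a)

*Alternative markets.* Fix $a\in[0,\infty)^2$. Independently of everything else, draw independent vectors $\theta_\pm\sim\mathsf N(0,a_\pm\sqrt{2/r}\,\mathrm{Id}_r)$. Put $\mu=(\theta_++\theta_-)/\sqrt2$ and $\nu=(\theta_+-\theta_-)/\sqrt2$. Define
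$$F_i(1)=F_i+\tfrac{I_0}I\sigma_B\mu,\qquad F_i(0)=F_i-\tfrac{I_1}I\sigma_B\mu,$$
define $G_j(w')$ likewise using $\sigma_S\nu$, and set $y_{ij}(w,w')=F_i(w)^\top G_j(w')$. Let $\mathbb P_a$ be the joint law of the market and the assignment. The case $a=0$ is the factor market.

The shifts leave $K$ unchanged, so the market lies in $\mathcal M_n$ with probability tending to one. Direct calculation gives
$$\mathbb E\big(|A|^2+|B|^2\big)\le\sigma_B^2\sigma_S^2\,\mathbb E\big(|\mu|^2+|\nu|^2\big)=O(\omega_0^2/\sqrt r),$$
so $V/\omega_0^2\to_p1$. The estimand is $\tau=\sigma_B\sigma_S\,\mu^\top\nu$, and therefore
$$\sqrt2\,\tau/\omega_0=(|\theta_+|^2-|\theta_-|^2)/\sqrt{2r}\to_pa_+-a_- .$$
Let $\delta_n=\sqrt2\,\check\tau/\omega_0$. The no-harm property implies, for every $C$,
$$\limsup_n\mathbb E_a\min\{(\delta_n-a_++a_-)^2,C\}\le2 .\tag{11}$$
For $a=0$, the hypothesis gives the same bound with $2\kappa$ in place of $2$.

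*Likelihood ratios.* The data are a function of the assignment and the realized factors. Let $x,z\in\mathbb R^r$ be the treated-minus-control differences in the means of the realized factors, divided by $\sigma_B$ and $\sigma_S$ respectively. Given $(\mu,\nu)$, the likelihood ratio of the assignment and realized factors against $\mathbb P_0$ is
$$\exp\{\mu^\top x+\nu^\top z-(|\mu|^2+|\nu|^2)/2\}.$$
Put $x_\pm=(x\pm z)/\sqrt2$ and $b_\pm=a_\pm\sqrt{2/r}$. Integrating over $\theta_\pm$ gives the log likelihood ratio
$$\sum_\pm\Big\{\frac{b_\pm|x_\pm|^2}{2(1+b_\pm)}-\frac r2\log(1+b_\pm)\Big\}=a^\top P_n-\frac{|a|^2}2+o_p(1)$$
under $\mathbb P_0$, where $P_{n\pm}=(|x_\pm|^2-r)/\sqrt{2r}$. Moreover, $P_n\Rightarrow\mathsf N(0,\mathrm{Id}_2)$.

*The limit problem.* The sequence $\delta_n$ is tight under $\mathbb P_0$, so $(\delta_n,P_n)\Rightarrow(\delta_\infty,P)$ along a subsequence. By Le Cam's third lemma [vdV98, Theorem 6.6], along the same subsequence the limit under $\mathbb P_a$ is this law tilted by $\exp(a^\top P-|a|^2/2)$. Under the tilted law, $P\sim\mathsf N(a,\mathrm{Id}_2)$, and the conditional law of $\delta_\infty$ given $P$ is unchanged.

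Let $n\to\infty$ and then $C\to\infty$ in (11). By Jensen's inequality, $\delta(P)=\mathbb E[\delta_\infty\mid P]$ satisfies $R(\delta,a)\le2$ on the quadrant and $R(\delta,0)\le2\kappa$. Hence $\kappa\ge\kappa^*$. ∎

### C.2 Proof of Theorem 2(b)

Write $R_g(a)$ for the risk of the rule $x\mapsto x_+-x_-+g(x)$. Fix $\varepsilon>0$.

*Step 1: there is a continuous, compactly supported $g$ with $R_g\le2+\varepsilon$ on the quadrant and $R_g(0)\le2\kappa^*+\varepsilon$.*

Start with $g_0$ such that $R_{g_0}\le2$ on the quadrant and $R_{g_0}(0)\le2\kappa^*+\varepsilon/3$. The triangle inequality gives $\mathbb E_ag_0(P)^2\le8$ there. For $\alpha\in(0,1)$ and $Z'\sim\mathsf N(0,\mathrm{Id}_2)$, define the continuous function
$$g_1(x)=\alpha^{-1}\,\mathbb Eg_0\big(\alpha x+\sqrt{1-\alpha^2}\,Z'\big).$$
Jensen's inequality gives $R_{g_1}(a)\le\alpha^{-2}R_{g_0}(\alpha a)$.

Nelson's theorem [Nel73] states that $f\mapsto\mathbb Ef(\alpha\,\cdot+\sqrt{1-\alpha^2}Z')$ is a contraction from Gaussian $L^2$ to Gaussian $L^{1+\alpha^{-2}}$. Applied to $g_0(\alpha a+\cdot)$, it bounds $g_1(P)$ in $L^{1+\alpha^{-2}}$, uniformly over the quadrant.

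Let $g(x)=\varphi(x/b)g_1(x)$, where $\varphi(x)=\max(1-|x|,0)$. Since $1+\alpha^{-2}>2$, Hölder's inequality gives
$$\|g(P)-\varphi(a/b)g_1(P)\|_2=O(1/b)$$
uniformly in $a$. By convexity, the correction $\varphi(a/b)g_1$ has risk at most $\max\{2,R_{g_1}(a)\}$ at $a$. At $a=0$ its risk is $R_{g_1}(0)$. Take $\alpha$ close to one, and then $b$ large.

*Step 2: use $g$ only when many factors are present.* For $d\in(0,1)$, let $\vartheta(s,l)\in[0,1]$ be a continuous function that vanishes unless $s\le d$ and $l^2\ge1-d^2$, and that equals one when $s\le d/2$ and $l=1$. Take
$$\psi(q_+,q_-,s,l)=2^{-1/2}g(\sqrt2q_+,\sqrt2q_-)\,\vartheta(s,l).$$
We claim that, for $d$ small enough, every market and every $t$ satisfy
$$2\mathbb E[T\Psi]+\mathbb E\Psi^2\le\varepsilon V.\tag{12}$$

Suppose not, and take counterexamples with $d\to0$. Normalize $\omega^2=2$, so that $V\ge2$ and $\Psi=\vartheta g(Q_+,Q_-)$ with a nonrandom $\vartheta>0$. Then $s_1\to0$, $\Lambda^2\to2$, and $\sum_k(s_k-\lambda_k)^2\le\omega^2-\Lambda^2\to0$.

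The left side of (12) is convex in $\vartheta$ and vanishes at zero, so the violation persists with $\vartheta$ replaced by one. That side is $O(\sqrt V)$, so $V$ stays bounded.

Let $a_\pm=\mathbb EQ_\pm=\frac12\sum_k\lambda_k\theta_{k\pm}^2$. We have $\operatorname{Var}(Q_\pm)\le V$. If $|a|$ were unbounded, compact support would give $g(Q_+,Q_-)\to0$ in $L^2$ along a subsequence, contradicting the violation. So we may assume that $a$ converges to a point $a^\infty$ of the quadrant.

Put $Z_{k\pm}=x_{k\pm}-\theta_{k\pm}$ and $H_\pm=\frac12\sum_k\lambda_k(Z_{k\pm}^2-1)$. Lyapunov's theorem gives $H\Rightarrow\mathsf N(0,\mathrm{Id}_2)$. The difference $Q_\pm-a_\pm-H_\pm=\sum_k\lambda_k\theta_{k\pm}Z_{k\pm}$ has variance at most $2s_1a_\pm\to0$.

Up to a term vanishing in $L^2$, the variable $T$ equals $H_+-H_-$ plus a linear function of the $Z_{k\pm}$. This linear function is uncorrelated with $g(a+H)$, which is even in $Z$. The left side of (12) therefore tends to $R_g(a^\infty)-2\le\varepsilon$. This contradicts its being larger than $\varepsilon V\ge2\varepsilon$.

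*Step 3: diagonalization.* By (12) and Proposition 1, for each fixed $t$,
$$\operatorname{MSE}(\hat\tau+\hat\Psi)\le\operatorname{Var}(\hat\tau)+(\varepsilon+o(1))V\quad\text{uniformly over }\mathcal M_n .$$
On the factor market of fixed rank $r$, we have $\mu_k=\nu_k=0$ and $s_k/\omega\to_pr^{-1/2}$ for $k\le r$. Take $t=r^{-1/2}/2$ and $r>4/d^2$. By Proposition 1, the risk ratio converges in probability to a constant. By the calculation in Step 2, this constant tends to $R_g(0)/2$ as $r\to\infty$. Fix $r\ge1/\varepsilon$ for which it is below $\kappa^*+\varepsilon$.

Carry out this construction for $\varepsilon=1/j$, $j=1,2,\dots$. Choose increasing $n_j$ such that, for $n\ge n_j$, the $j$th estimator has two properties:

- its excess risk is at most $2V/j$ throughout $\mathcal M_n$;
- its risk ratio on its factor market is at most $\kappa^*+2/j$ with probability at least $1-1/j$.

Using the $j$th estimator and rank for $n_j\le n<n_{j+1}$ proves the claim. ∎

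### C.3 Proof of Theorem 2(c)

*Upper bound.* We use the estimator $x+m(x)$ of [Kat61], where $m=\phi/\Phi$. Let $X\sim\mathsf N(\theta,1)$. From $m'=-xm-m^2$ and Stein's identity $\mathbb E[(X-\theta)m(X)]=\mathbb Em'(X)$, its risk is $1-\theta\,\mathbb Em(X)$. Its bias is $\mathbb Em(X)>0$.

The difference of two such estimators therefore has risk
$$2-a_+\mathbb Em(P_+)-a_-\mathbb Em(P_-)-2\,\mathbb Em(P_+)\,\mathbb Em(P_-)\le2 .$$
At $a=0$ this equals $2-2(\int\phi^2/\Phi)^2$, and $\int\phi^2/\Phi\approx0.9032$.

*Lower bound.* Let $L_\pm=e^{2P_\pm-2}$ be the likelihood ratios of $a=(2,0)$ and $a=(0,2)$ against $a=0$, and put $S=L_++L_-$. For $\lambda>0$, minimize over $\delta$ and use $1+\lambda S\ge2\sqrt{\lambda S}$ to get
$$\begin{aligned}\delta^2+\lambda L_+(\delta-2)^2+\lambda L_-(\delta+2)^2&\ge4\lambda S-\frac{4\lambda^2(L_+-L_-)^2}{1+\lambda S}\\&\ge4\lambda S-2\lambda^{3/2}\big(L_+^{3/2}+L_-^{3/2}\big).\end{aligned}$$
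Take expectations at $a=0$, where $\mathbb EL_\pm^{3/2}=e^{3/2}$. Any rule with risk at most $2$ on the quadrant then satisfies
$$R(\delta,0)+4\lambda\ge8\lambda-4\lambda^{3/2}e^{3/2}.$$
The choice $\lambda=\frac49e^{-3}$ gives $R(\delta,0)\ge\frac{16}{27}e^{-3}$. ∎

### C.4 Proof of Proposition 2

Consider the market $y'_{ij}(w,w')=(2w-1)(2w'-1)F_i^\top G_j$. Its matrix $K$ differs from that of the factor market only in signs, so Assumption 1 holds with probability tending to one. Direct calculation gives $\mathbb E|A|^2\le\omega_0^2$ and $\mathbb E|B|^2\le\omega_0^2$, so its scale is $O_p(\omega_0^2)$.

Because the design is balanced, $\hat\tau=4\bar F^\top\bar G=\tau$ in this market for every assignment. Thus $\operatorname{Var}(\hat\tau)=0$, and the no-harm inequality forces $\check\tau-\hat\tau=o_p(\omega_0)$.

Given the assignment, changing the signs of the control units' factors preserves their joint law. The observed data therefore have the same distribution under $y'$ as under the factor market. So $\check\tau-\hat\tau=o_p(\omega_0)$ in the factor market as well, where $\operatorname{Var}(\hat\tau)/\omega_0^2\to_p1$. ∎
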